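\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ent}{\mathcal H}
\newcommand{\lse}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\cand}{\alpha_{\mathrm{AA}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Anderson Acceleration beyond Soft QMDP:\\
Geometric Convergence to the Maximum Entropy POMDP Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline solvers for partially observable Markov decision processes (POMDPs) trade accuracy against the size of the representation they compute.
Park, Shin, and Yang proved that safeguarded Anderson acceleration (AA) converges to the solution of soft QMDP, a small entropy-regularized approximation of a POMDP.
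Their theorem gives no rate, and its limit is suboptimal.
In this paper, we strengthen it in both respects.
A safeguard that needs no additional operator evaluation gives a geometric error bound from the first iteration, with constants independent of the dimension and the memory size.
We then extend soft QMDP to a family of contractions for which the same algorithm computes the \emph{optimal} maximum entropy Q-function to any accuracy $\eps$, uniformly over beliefs.
If each observation is compatible with at most $d+1$ states, the method uses $O(\ln^{2d}(1/\eps))$ belief nodes and $O(\ln(1/\eps))$ iterations, whereas a representation by $\alpha$-vectors can require $\Omega(\eps^{-d/2})$ vectors.
The proof rests on the analyticity of the regularized value function, which we establish without any mixing or positivity assumption.
Finally, we show that the exponent $2d$ is optimal among model-independent linear representations, and that high accuracy without regularization is NP-hard already for four states.
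\end{abstract}

\section{Introduction}\label{sec:intro}

A partially observable Markov decision process (POMDP) describes an agent that has to act on a system whose state it sees only through noisy measurements~\cite{astrom}.
Optimal decisions depend on the posterior distribution of the state, or belief, so even a finite model leads to dynamic programming on a continuum.
Exact solution is intractable in general~\cite{pt}, and offline solvers compute a finite representation of an approximate value function instead.

Such solvers follow two approaches.
$(i)$ QMDP~\cite{littman} and the fast informed bound~\cite{hauskrecht} keep one vector per action. They are cheap, but their error does not vanish with more computation.
$(ii)$ Grid-based~\cite{lovejoy,yu} and point-based~\cite{pineau,sarsop} methods can reach any accuracy $\eps$, but their guarantees require a number of beliefs that grows like a power of $1/\eps$.

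Park, Shin, and Yang~\cite{psy} take the first approach.
They regularize QMDP by the entropy of the action distribution and solve the resulting \emph{soft QMDP} equation by Anderson acceleration (AA)~\cite{anderson}.
Their main result~\cite[Theorem~1]{psy} states that the safeguarded iterates converge to the soft QMDP fixed point.
It leaves open how fast they converge, and it concerns a limit that can be far from the solution of the POMDP.

The speed of convergence has been studied for general contractions.
AA without a safeguard can fail to converge globally~\cite{quartz}.
Bian and Li~\cite{bian} give a safeguarded method whose asymptotic convergence factor is at most the contraction factor, assuming differentiability and bounded Anderson weights.
Goyal and Grand-Cl\'ement~\cite{goyal} obtain a non-asymptotic rate for accelerated value iteration by comparing residuals with a geometric sequence.
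Both methods evaluate the operator at a candidate before they can reject it.

Less is known about improving the limit.
The closest work is the entropy-regularized point-based method of Delecki et al.~\cite{delecki}, which drops the QMDP approximation, represents Q-functions by $\alpha$-vectors, and leaves the theoretical analysis open.
Grill et al.~\cite{grill} use the smoothness of the soft maximum to estimate the regularized value at one state of an arbitrary MDP from $\widetilde O(\eps^{-4})$ samples.
We know of no earlier guarantee for entropy-regularized POMDPs that is polylogarithmic in $1/\eps$, even for a fixed number of states.

In this paper, we obtain such a guarantee for an iteration of the same algebraic form as soft QMDP.
Let $\gamma$ be the discount factor, and let $d+1$ be the largest number of states compatible with one observation.
Our contributions are the following.
\begin{enumerate}
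\item We prove that the maximum entropy value function of every finite POMDP is analytic on an explicit strip in log-odds coordinates. This yields a contraction with $O(\ln^{2d}(1/\eps))$ nodes whose fixed point determines the optimal Q-function to within $\eps$ (Section~\ref{sec:reg}).
\item We give a safeguard that certifies an AA candidate without evaluating the operator at it. The algorithm converges to the soft QMDP solution at rate $\gamma^k$. Applied to the new contraction, it solves the maximum entropy POMDP itself in $O(\ln^{3d+1}(1/\eps))$ operations (Section~\ref{sec:aa}).
\item We prove a lower bound of order $\ln^{2d}(1/\eps)$ for model-independent linear representations. We also show that polylogarithmic size is impossible with $\alpha$-vectors, and that high accuracy is NP-hard without regularization (Section~\ref{sec:lower}).
\end{enumerate}

\section{Background}

This section fixes the notation, which follows~\cite{psy} where possible.

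\subsection{Maximum Entropy POMDPs}

A POMDP has finite sets $S$, $A$, and $Z$ of states, actions, and observations, transition probabilities $T(s,a,s')$, observation probabilities $O(s',a,z)$, rewards $R(s,a)$, and a discount factor $\gamma\in(0,1)$.
Adding a constant to the rewards only shifts the values, so we assume $0\le R\le r_{\max}$.
Let $B$ be the set of probability distributions on $S$, and put
\[
R_B(b,a):=\sum_s b(s)R(s,a),\qquad
(T_{a,z}b)(s'):=O(s',a,z)\sum_s T(s,a,s')b(s).
\]
After action $a$ in belief $b$, observation $z$ has probability $\Pr(z|b,a)=\mathbf 1^\top T_{a,z}b$ and leads to the belief $b^{a,z}:=T_{a,z}b/\Pr(z|b,a)$.
Observations of probability zero are omitted from sums.

For a temperature $\tau>0$ and $q\in\R^A$, the soft maximum is
\begin{equation}\label{eq:lse}
\lse q:=\tau\ln\sum_a e^{q_a/\tau}
=\max_{\phi}\Big[\sum_a\phi(a)q_a+\tau\ent(\phi)\Big],
\end{equation}
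where $\phi$ ranges over the distributions on $A$ and $\ent$ is the entropy.
The maximizer is $\phi(a)\propto e^{q_a/\tau}$, and $|\lse q-\lse q'|\le\|q-q'\|_\infty$.
The maximum entropy POMDP adds $\tau\ent(\mu(\cdot|b))$ to the reward of a policy $\mu$ at each step~\cite{geist,delecki}.
Its optimal value function and Q-function form the unique bounded solution of
\begin{equation}\label{eq:bellman}
V_\tau(b)=\lse Q_\tau(b,\cdot),\qquad
Q_\tau(b,a)=R_B(b,a)+\gamma\sum_z\Pr(z|b,a)V_\tau(b^{a,z}).
\end{equation}
Since $0\le\ent\le\ln|A|$, the unregularized optimal value $V^\star$ satisfies
\begin{equation}\label{eq:bias}
0\le V_\tau-V^\star\le\frac{\tau\ln|A|}{1-\gamma}.
\end{equation}

The belief $b^{a,z}$ is supported in $E_{a,z}:=\{s':O(s',a,z)>0\}$. We call
\[
d:=\max_{a,z}|E_{a,z}|-1\le|S|-1
\]
the \emph{ambiguity} of the POMDP; a parameter of this kind appears in~\cite{burago}.
It can be much smaller than $|S|$ when part of the state is observed. We also set
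\begin{equation}\label{eq:constants}
K:=\frac{r_{\max}+\tau(\ln|A|+2)}{1-\gamma},\qquad
\theta:=\frac{\tau}{2K}\le\frac14 .
\end{equation}

\subsection{Soft QMDP}

The soft QMDP operator of~\cite{psy} acts on $\alpha\in\R^{S\times A}$ by
\[
(F_\tau\alpha)(s,a):=R(s,a)+\gamma\sum_{s'}T(s,a,s')\,\lse\alpha(s',\cdot).
\]
It is a $\gamma$-contraction in $\|\cdot\|_\infty$, and we denote its fixed point by $\alpha^\star_\tau$.
The associated estimate of $Q_\tau(b,a)$ is $\sum_s b(s)\alpha_\tau^\star(s,a)$.
This estimate treats the state as observed from the next step on, and in general it differs from $Q_\tau$.

\subsection{Anderson Acceleration}

Given iterates $\alpha^0,\dots,\alpha^k$ for a map $F$, let $g^j:=\alpha^j-F\alpha^j$ and $M^k:=\min\{M,k\}$, where $M$ is the memory size.
Let $S_k$ and $Y_k$ have the columns $\alpha^{j+1}-\alpha^j$ and $g^{j+1}-g^j$ for $k-M^k\le j<k$.
As in~\cite{fu,psy}, we fix $\eta>0$ and take the least-norm minimizer $(\xi_0,\dots,\xi_{M^k-1})$ of
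\begin{equation}\label{eq:ls}
\|g^k-Y_k\xi\|_2^2+\eta\big(\|S_k\|_F^2+\|Y_k\|_F^2\big)\|\xi\|_2^2 .
\end{equation}
With $\xi_{-1}:=0$ and $\xi_{M^k}:=1$, the weights and the AA candidate are
\begin{equation}\label{eq:candidate}
w_i^k:=\xi_i-\xi_{i-1},\qquad
\cand:=\sum_{i=0}^{M^k}w_i^k\,F\alpha^{k-M^k+i}.
\end{equation}
Our analysis uses only the identity $\sum_i w_i^k=1$.

\section{Entropy Regularization on the Belief Space}\label{sec:reg}

We first place soft QMDP in a larger family of finite-dimensional contractions.
We then use the entropy term to find a small member of this family whose fixed point is very close to $Q_\tau$.

\subsection{Soft QMDP with Signed Weights}

A \emph{scheme} with \emph{modulus} $\beta<1$ consists of a finite set of nodes $X\subset B$ and real weights $P(b,a,x)$ such that
\[
\gamma\sum_{x\in X}|P(b,a,x)|\le\beta\qquad\text{for all }b\in B,\ a\in A.
\]
The weights may be negative. A condition of this type was used for feature-based value iteration by Tsitsiklis and Van Roy~\cite{tvr}.
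For $\alpha\in\R^{X\times A}$, write $(\lse\alpha)(x):=\lse\alpha(x,\cdot)$ and define
\[
Q[\alpha](b,a):=R_B(b,a)+\gamma\sum_{x\in X}P(b,a,x)(\lse\alpha)(x).
\]
The \emph{operator} $F$ of the scheme maps $\alpha$ to the restriction of $Q[\alpha]$ to $X\times A$.
In matrix notation,
\[
F\alpha=R_B+\gamma P\lse\alpha .
\]
The \emph{defect} of the scheme is
\[
\delta:=\sup_{b,a}\Big|\sum_xP(b,a,x)V_\tau(x)-\sum_z\Pr(z|b,a)V_\tau(b^{a,z})\Big| .
\]

The simplest example is the \emph{vertex scheme}.
Its nodes are the point masses, identified with the states, and $P(b,a,s')=\sum_sb(s)T(s,a,s')$.
It has modulus $\gamma$, and its operator is exactly $F_\tau$.
Its defect is zero when $d=0$, so a better scheme is needed only for $d\ge1$.

\begin{lemma}\label{lem:scheme}
The operator $F$ of a scheme with modulus $\beta$ and defect $\delta$ is a $\beta$-contraction in $\|\cdot\|_\infty$. For every $\alpha\in\R^{X\times A}$,
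\[
\sup_{b,a}\big|Q[\alpha](b,a)-Q_\tau(b,a)\big|\le\frac{\beta\|\alpha-F\alpha\|_\infty+\gamma\delta}{1-\beta}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:scheme}.

\subsection{What Does Entropy Regularization Add?}

A small scheme with a small defect requires $V_\tau$ to be very regular.
For $E=\{s_0,\dots,s_m\}\subset S$ and $y\in\R^m$, let $b_E(y)$ be the belief on $E$ with log-odds $y$, that is,
\[
b_E(y)(s_i):=\frac{e^{y_i}}{\sum_{j=0}^me^{y_j}},\qquad y_0:=0 .
\]

\begin{proposition}\label{prop:analytic}
For every finite POMDP and every $\tau>0$, the following statements hold.
\begin{enumerate}
\item[(a)] There is $\vartheta>\theta$ such that, for every $E$, the function $y\mapsto V_\tau(b_E(y))$ extends holomorphically to $\{y\in\mathbb C^m:\max_i|\im y_i|<\vartheta\}$, with absolute value at most $2K$.
\item[(b)] $|V_\tau(b)-V_\tau(b')|\le\frac K2\|b-b'\|_1$ for all $b,b'\in B$.
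\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:analytic}.
Each finite-horizon value function is clearly real analytic. The difficulty is that its complex domain might shrink as the horizon grows.
We rule this out by finding a sector of the complex plane that is preserved both by the unnormalized belief update and by the homogeneous form of the soft maximum.

Invariant complex cones and neighborhoods of the simplex have been used for positive operators~\cite{rugh} and for entropy rates of hidden Markov models~\cite{han,hmp}; see also~\cite{tadic}.
Those arguments concern uncontrolled systems and rely on strict contraction or filter stability.
Here the sector only has to be invariant, because discounting supplies the convergence.

\subsection{The Sinc Scheme}

Analytic functions can be interpolated with exponential accuracy.
However, the usual high-order rules have weights whose absolute sum exceeds $1/\gamma$, and then the Bellman iteration need not contract.
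We avoid this by oversampling.
Let $\sinc t:=\sin(\pi t)/(\pi t)$. For $0<\sigma\le1/2$ and $\ell\ge2$, put $\rho:=\ell/\sigma$ and
\[
\chi(t):=\sinc(t)\,\sinc\big((1-\sigma)t\big)\,e^{-\ell t^2/\rho^2}\,\mathbf 1_{\{|t|\le\rho\}}.
\]

\begin{lemma}\label{lem:sinc}
For every $t\in\R$, we have $\sum_{j\in\mathbb Z}|\chi(t-j)|\le(1-\sigma)^{-1/2}$.
If $f$ is holomorphic near the strip $|\im\zeta|\le\rho$ and $|f|\le C$ on that strip, then
\[
\Big|f(t)-\sum_{j\in\mathbb Z}\chi(t-j)f(j)\Big|\le3Ce^{-\ell}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:sinc}, and its ingredients are classical.
The product of the two sinc factors is a de la Vall\'ee Poussin kernel; Maran et al.~\cite{maran} use such kernels for MDPs that are assumed to be smooth.
The Gaussian factor, the contour estimate, and the use of log-odds coordinates come from sinc approximation~\cite{stenger,schmeisser}.

Now let $d\ge1$ and $\ell\ge2$, and choose
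\[
\sigma:=\frac{1-\gamma}{2d},\qquad \rho=\frac{2d\ell}{1-\gamma},\qquad h:=\frac\theta\rho .
\]
For each nonempty set $E=\{s_0,\dots,s_m\}$ among the $E_{a,z}$, take the nodes
\[
X_E:=\{b_E(hj):j\in\mathbb Z^m,\ \|hj\|_\infty\le\ell+2\}.
\]
For a belief $b$ supported in $E$ and a node $x=b_E(hj)$, define
\[
y_i(b):=\ln\frac{b(s_i)+e^{-\ell}}{b(s_0)+e^{-\ell}},\qquad
\lambda_x^E(b):=\prod_{i=1}^m\chi\Big(\frac{y_i(b)}h-j_i\Big),
\]
and let $\lambda^E_x:=0$ for $x\notin X_E$. When $m=0$, there is a single node, with weight one.
The \emph{sinc scheme of level $\ell$} is
\[
X:=\bigcup_EX_E,\qquad
P(b,a,x):=\sum_z\Pr(z|b,a)\,\lambda_x^{E_{a,z}}(b^{a,z}).
\]

\begin{proposition}\label{prop:scheme}
The sinc scheme of level $\ell$ has modulus $\sqrt\gamma$ and defect $\delta\le11dKe^{-\ell}$. Moreover,
\begin{equation}\label{eq:nodes}
|X|\le|A||Z|\Big(\frac{20\,dK\ell^2}{(1-\gamma)\tau}\Big)^{d},
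\end{equation}
and each $P(b,a,\cdot)$ has at most $|Z|(2\rho+1)^d$ nonzero entries.
\end{proposition}
The proof is in Appendix~\ref{app:grid}.

\section{Anderson Acceleration for High-Accuracy POMDP Solutions}\label{sec:aa}

The residual safeguard of~\cite{psy} compares the \emph{current} residual with a polynomially decreasing target.
For a geometric rate, we want to control the residual of the \emph{candidate}, preferably without paying for its evaluation.

\subsection{Certified Safeguarding}

For a general operator, the stored iterates do not give such control~\cite{jia}.
Our operators, however, consist of the cheap map $\lse$ followed by an affine map.
Affine structure has been used in a similar way to make line searches inexpensive~\cite{giselsson}.
We store $v^j:=\lse\alpha^j$ together with $F\alpha^j$ and define the \emph{certificate}
\begin{equation}\label{eq:certificate}
c^k:=\|u^k-\lse\cand\|_\infty,\qquad u^k:=\sum_{i=0}^{M^k}w_i^kv^{k-M^k+i}.
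\end{equation}
Computing $c^k$ requires no multiplication by $P$.
Since the weights $w_i^k$ sum to one, $\cand=R_B+\gamma Pu^k$. Therefore,
\begin{equation}\label{eq:certified}
\|\cand-F\cand\|_\infty=\|\gamma P(u^k-\lse\cand)\|_\infty\le\beta c^k .
\end{equation}
This bound holds globally, however large the weights $w^k_i$ are.

\subsection{Algorithm and Its Convergence}

Algorithm~\ref{alg} accepts a candidate when its certificate lies below a geometric target of the kind used in~\cite{goyal}.
Each iteration multiplies by $P$ exactly once, whether or not the candidate is accepted.

\begin{algorithm}[t]
\caption{Certified AA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: scheme $(X,P)$ with modulus $\beta$, initial vector $\alpha^0$, $M\ge1$, $\eta>0$, $D\ge1$;
\For{$k=0,1,2,\dots$}
\State Compute $v^k:=\lse\alpha^k$, $F\alpha^k=R_B+\gamma Pv^k$, and $g^k:=\alpha^k-F\alpha^k$;
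\State Compute $w^k$ and $\cand$ from \eqref{eq:ls} and \eqref{eq:candidate};
\State Compute the certificate $c^k$ from \eqref{eq:certificate};
\If{$c^k\le D\beta^k\|g^0\|_\infty$}
\State $\alpha^{k+1}:=\cand$;
\Else
\State $\alpha^{k+1}:=F\alpha^k$;
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We can now state the main result.
Part~(a) adds a rate to the conclusion of~\cite[Theorem~1]{psy}.
Part~(b) replaces the soft QMDP solution by the solution of~\eqref{eq:bellman}.

\begin{theorem}\label{thm:main}
Consider any finite POMDP and any $\tau>0$. Let $\{\alpha^k\}$ be generated by Algorithm~\ref{alg} with arbitrary $\alpha^0$, $M\ge1$, $\eta>0$, and $D\ge1$.
\begin{enumerate}
\item[(a)] For every scheme, $\{\alpha^k\}$ converges to the fixed point of $F$, and $\|g^k\|_\infty\le D\beta^k\|g^0\|_\infty$ for all $k\ge0$. In particular, for soft QMDP,
\[
\|\alpha^k-\alpha^\star_\tau\|_\infty\le\frac{D\|g^0\|_\infty}{1-\gamma}\,\gamma^k .
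\]
\item[(b)] Let $d\ge1$ and $\eps>0$. Use $\beta=\sqrt\gamma$ and the sinc scheme of level
\[
\ell:=\max\Big\{2,\ \ln\frac{44\,dK}{(1-\gamma)\eps}\Big\},
\]
which has $O(\ln^{2d}(1/\eps))$ nodes by \eqref{eq:nodes}. Then, for all $k\ge0$,
\[
\sup_{b\in B,\,a\in A}\big|Q[\alpha^k](b,a)-Q_\tau(b,a)\big|
\le\frac{2D\|g^0\|_\infty}{1-\gamma}\,\gamma^{k/2}+\frac\eps2 .
\]
\end{enumerate}
Both statements remain valid if additional AA candidates are rejected by any other rule, such as the double safeguarding of~\cite{psy}.
\end{theorem}

\begin{proof}
We prove the residual bound by induction. It holds for $k=0$ because $D\ge1$. Suppose that it holds for $k$.
If the candidate is accepted, then \eqref{eq:certified} and the acceptance test give
\[
\|g^{k+1}\|_\infty\le\beta c^k\le D\beta^{k+1}\|g^0\|_\infty .
\]
If it is rejected, for whatever reason, then $\alpha^{k+1}=F\alpha^k$, and Lemma~\ref{lem:scheme} gives
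\[
\|g^{k+1}\|_\infty=\|F\alpha^k-F\alpha^{k+1}\|_\infty\le\beta\|g^k\|_\infty\le D\beta^{k+1}\|g^0\|_\infty .
\]
Let $\alpha^\circ$ be the fixed point of $F$. Then
$\|\alpha^k-\alpha^\circ\|_\infty\le\|g^k\|_\infty+\beta\|\alpha^k-\alpha^\circ\|_\infty$,
so $\|\alpha^k-\alpha^\circ\|_\infty\le\|g^k\|_\infty/(1-\beta)$.
For the vertex scheme, $\beta=\gamma$ and $\alpha^\circ=\alpha_\tau^\star$. This proves~(a).

For (b), Proposition~\ref{prop:scheme} shows that $\sqrt\gamma$ is a valid modulus and that
\[
\delta\le11dKe^{-\ell}\le\frac{(1-\gamma)\eps}4 .
\]
Since $1/(1-\sqrt\gamma)\le2/(1-\gamma)$, Lemma~\ref{lem:scheme} and part~(a) yield
\[
\sup_{b,a}\big|Q[\alpha^k](b,a)-Q_\tau(b,a)\big|
\le\frac2{1-\gamma}\Big(D\gamma^{k/2}\|g^0\|_\infty+\frac{(1-\gamma)\eps}4\Big),
\]
which is the claim.
\end{proof}

With $D=1$, the bound in part~(a) is the standard bound for plain fixed-point iteration.
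The factor $\gamma$ cannot be improved, uniformly in the dimension, by methods that combine past iterates and their images linearly~\cite{goyal}.
Accordingly, we do not claim that AA needs fewer iterations than plain iteration in the worst case.
The gain in total complexity comes from part~(b), as follows.
We count arithmetic operations, comparisons, and evaluations of $\exp$, $\ln$, and $\sin$ at unit cost.

\begin{cor}\label{cor}
In Theorem~\ref{thm:main}(b), let $\eps<K$, $\alpha^0=0$, and $k=\lceil\frac2{1-\gamma}\ln\frac{4DK}\eps\rceil$. Put $Q:=Q[\alpha^k]$.
\begin{enumerate}
\item[(a)] $\|Q-Q_\tau\|_\infty\le\eps$. For fixed $d$, $M$, and $D$, the number of operations is polynomial in $|A|$, $|Z|$, $1/(1-\gamma)$, $r_{\max}/\tau$, and $\ln(K/\eps)$. As a function of $\eps$ alone, it is $O(\ln^{3d+1}(1/\eps))$.
\item[(b)] From every initial belief, the policy $\mu(a|b)\propto e^{Q(b,a)/\tau}$ has regularized value at least $V_\tau-2\eps/(1-\gamma)$ and ordinary value at least $V^\star-(2\eps+\tau\ln|A|)/(1-\gamma)$.
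\end{enumerate}
\end{cor}

\begin{proof}
For $\alpha^0=0$, we have $\|g^0\|_\infty\le r_{\max}+\tau\ln|A|\le(1-\gamma)K$.
The error is thus at most $2DKe^{-(1-\gamma)k/2}+\eps/2\le\eps$.
Every state belongs to some $E_{a,z}$ for each fixed $a$, so $|S|\le(d+1)|Z|$ and the model has polynomial size.
Nodes and their posteriors have at most $d+1$ nonzero entries.
Hence assembling $P$ and performing one iteration each cost $O(|X||A||Z|(2\rho+1)^d)$ operations, with a constant that depends only on $d$ and $M$.
Combining this with \eqref{eq:constants}, \eqref{eq:nodes}, and the values of $\rho$, $\ell$, and $k$ proves~(a).

For (b), let $\mathcal T^\mu$ be the regularized evaluation operator of $\mu$. By \eqref{eq:lse},
\[
\mathcal T^\mu V_\tau(b)=\sum_a\mu(a|b)Q_\tau(b,a)+\tau\ent(\mu(\cdot|b))
\ge\lse Q(b,\cdot)-\eps\ge V_\tau(b)-2\eps .
\]
The operator $\mathcal T^\mu$ is monotone and satisfies $\mathcal T^\mu(V-c)=\mathcal T^\mu V-\gamma c$ for constants $c$.
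Iterating it gives the first bound.
The second follows because $V_\tau\ge V^\star$ and the total entropy bonus is at most $\tau\ln|A|/(1-\gamma)$.
\end{proof}

The accuracy need not be fixed in advance.
If the algorithm is run successively with $\eps=2^{-2^j}K$, $j=0,1,\dots$, the cost bounds form a geometric series.
The outputs then converge to $Q_\tau$ itself, with error $O(\exp(-ct^{1/(3d+1)}))$ after $t$ operations, for some $c>0$ independent of $t$.

\section{Lower Bounds}\label{sec:lower}

The functions $\lambda_x^E$ depend on $d$, $\gamma$, $\tau$, $r_{\max}$, $|A|$, and $\ell$, but not on the transition probabilities or the individual rewards.
By \eqref{eq:face} below, a span of $O(\ln^{2d}(1/\eps))$ of them approximates $V_\tau$ to within $\eps$ on the beliefs supported in $E$.
We first show that no model-independent basis has a smaller order of size.

\begin{theorem}\label{thm:lower}
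Fix $d\ge1$, $\gamma$, and $\tau$, and let $\mathcal E$ be a linear space of real functions on the $d$-dimensional simplex.
Suppose that, for every POMDP with ambiguity $d$, two actions, and rewards in $[0,1]$, and for every set $E_{a,z}$ of size $d+1$, the restriction of $V_\tau$ to the beliefs on $E_{a,z}$ is uniformly within $\eps$ of an element of $\mathcal E$.
If $\eps\le\eps_0$, then
\[
\dim\mathcal E\ge c\ln^{2d}(1/\eps),
\]
where $c,\eps_0>0$ depend only on $d$, $\gamma$, and $\tau$.
\end{theorem}

\begin{proof}
All constants below depend only on $d$, $\gamma$, and $\tau$.
At the cost of one dimension, we may assume that $\mathcal E$ contains the constant functions.

Fix $p\in(0,1]^{d+1}$ and $r\in[0,1]^{d+1}$.
Consider a POMDP with two layers, each a copy of $\{0,\dots,d\}$, and an absorbing state $*$.
The observation tells only whether the state is in the first layer, in the second layer, or equal to $*$.
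Under both actions, state $s$ of the first layer moves to state $s$ of the second with probability $p_s$, and otherwise to $*$. The second layer moves to $*$.
The only reward is $r_s$, paid for the first action in state $s$ of the second layer.
Let $\psi(t):=\tau\ln((1+e^{t/\tau})/2)$ and $c_0:=\tau\ln2/(1-\gamma)$.
By \eqref{eq:bellman}, the value is $c_0$ at $*$ and $c_0+\psi(r^\top b)$ on the second layer. On the first layer, it is
\[
V_\tau(b)=c_0+\gamma\,(p^\top b)\,\psi(r^\top b^p),\qquad b^p(s):=\frac{p_sb(s)}{p^\top b}.
\]

Since $\psi$ is analytic and not a polynomial, there is $t_0\in(0,1)$ with $\psi^{(d+1)}(t_0)\ne0$.
Take the mixed forward difference quotient of $\psi(r^\top b^p)$ in $r_0,\dots,r_d$ at $r=t_0\mathbf 1$, with step $\zeta:=\eps^{1/(d+2)}$.
It equals $\psi^{(d+1)}(t_0)\prod_sb^p(s)+O(\zeta)$, uniformly in $p$ and $b$.
The quotient enlarges an approximation error $\eps$ to at most $(2/\zeta)^{d+1}\eps=2^{d+1}\zeta$.
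Hence every function
\[
\Phi_p(b):=(p^\top b)\prod_{s=0}^db^p(s)
\]
is within $C\zeta$ of an element of $\mathcal E$.

Write $b=b(y)$ in log-odds coordinates, let $\nu:=d/(d+1)$, and put $\kappa(y):=\prod_sb(y)(s)^\nu$.
The smallest entry of $b(y)$ lies between $e^{-2\|y\|_\infty}/(d+1)$ and $e^{-\|y\|_\infty}$, so
\begin{equation}\label{eq:kappa}
\kappa(y)\le e^{-\|y\|_\infty/2},\qquad
\kappa(y)^{1/d}\ge\frac{e^{-2\|y\|_\infty}}{d+1}.
\end{equation}
Let $J\ge1$ be an integer. For $u\in[0,J]^d$ and $p=e^{-J}(1,e^{u_1},\dots,e^{u_d})$, we have $b(y)^p=b(y+u)$ and
\[
\Phi_p(b(y))=\Big(\prod_sp_s\Big)^{1/(d+1)}\kappa(y)^{1/d}\,\kappa(y+u).
\]
The first factor is at least $e^{-J}$. Thus $\kappa(y)^{1/d}\kappa(y+u)$ is within $Ce^J\zeta$ of an element of $\mathcal E$.

Suppose that $\dim\mathcal E<J^{2d}$, and take $u=j/J$ for $j\in\{1,\dots,J^2\}^d$.
The corresponding $J^{2d}$ elements of $\mathcal E$ are linearly dependent.
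There are therefore real numbers $\omega_j$ with $\sum_j\omega_j^2=1$, and hence $\sum_j|\omega_j|\le J^d$, such that
\begin{equation}\label{eq:small}
f(y):=\sum_j\omega_j\kappa(y+j/J)\quad\text{satisfies}\quad
\kappa(y)^{1/d}|f(y)|\le CJ^de^J\zeta\quad\text{for all }y\in\R^d.
\end{equation}

We next bound $f$ from below. The map $y\mapsto b(y)$ has Jacobian $\prod_{s=0}^db(y)(s)$, so Dirichlet's integral gives
\[
\widehat\kappa(\xi):=\int_{\R^d}\kappa(y)e^{-\mathrm i\xi^\top y}\,dy
=\frac1{\Gamma(d)}\prod_{s=0}^d\Gamma(\nu-\mathrm i\xi_s),\qquad\xi_0:=-\sum_{s=1}^d\xi_s .
\]
The gamma function has no zeros, and Stirling's formula shows that $e^{2|t|}|\Gamma(\nu+\mathrm it)|$ is bounded away from zero for $t\in\R$.
Hence $|\widehat\kappa|\ge e^{-C_1J}$ on $[-\pi J,\pi J]^d$.
The functions $e^{\mathrm i\xi^\top j/J}$ are orthogonal on this cube, so Plancherel's theorem yields
\[
\|f\|_{L^2}^2\ge\frac{e^{-2C_1J}}{(2\pi)^d}\int_{[-\pi J,\pi J]^d}\Big|\sum_j\omega_je^{\mathrm i\xi^\top j/J}\Big|^2d\xi\ge e^{-2C_1J}.
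\]
On the other hand, \eqref{eq:kappa} gives $|f(y)|\le J^de^{(J-\|y\|_\infty)/2}$.
For a sufficiently large constant $C_2$, the $L^2$ norm of $f$ outside the cube $\|y\|_\infty\le C_2J$ is thus at most $e^{-C_1J}/2$.
Inside that cube, \eqref{eq:kappa} and \eqref{eq:small} bound the $L^2$ norm by $e^{C_3J}\zeta$.
It follows that $\zeta\ge e^{-C_4J}$.

We conclude that $\dim\mathcal E\ge J^{2d}$ for every positive integer $J<\ln(1/\eps)/((d+2)C_4)$, which proves the theorem.
\end{proof}

Two simpler bounds explain why both the change of representation and the entropy term are needed.
The first is the classical obstruction to polyhedral approximation of a curved convex surface~\cite{gruber}.
It applies to every solver that represents Q-functions by $\alpha$-vectors, including that of~\cite{delecki}.

\begin{proposition}\label{prop:alpha}
For all $d\ge1$, $\gamma$, and $\tau$, there are a POMDP with $d+1$ states and a constant $c>0$ with the following property.
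If a maximum of $n$ affine functions is uniformly within $\eps$ of $V_\tau$, or of some $Q_\tau(\cdot,a)$, then $n\ge c\,\eps^{-d/2}$.
\end{proposition}

\begin{proposition}\label{prop:hard}
Fix a rational $\gamma\in(0,1)$.
Given a rational POMDP with four states and one observation, a rational belief $b$, and an integer $J$ in unary, it is NP-hard to compute $V^\star(b)$ to within $2^{-J}$.
\end{proposition}
Both proofs are in Appendix~\ref{app:lower}.
By \eqref{eq:bias} and Proposition~\ref{prop:hard}, no algorithm for $V_\tau$ has bit complexity polynomial in the model size, $\ln(1/\eps)$, and $\ln(1/\tau)$, even for $d=3$, unless $\mathrm P=\mathrm{NP}$.

\section{Conclusions}

We strengthened the convergence theorem for Anderson-accelerated soft QMDP by giving an explicit geometric rate and by moving its limit arbitrarily close to the optimal maximum entropy Q-function.
For bounded ambiguity, the total cost is polylogarithmic in $1/\eps$, and the number of nodes has the optimal order among model-independent linear representations.

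The bounds are exponential in $d$, their constants are conservative, and we have not tested the method numerically.
Natural next steps are $(i)$ to select nodes adaptively for a given model, and $(ii)$ to determine the best dependence on the temperature and the discount factor.

\appendix
\section{Proofs for Section~\ref{sec:reg}}

\subsection{Proof of Lemma~\ref{lem:scheme}}\label{app:scheme}
\begin{proof}
The definition of the modulus and the Lipschitz property of $\lse$ give
$\|Q[\alpha]-Q[\alpha']\|_\infty\le\beta\|\alpha-\alpha'\|_\infty$.
Restricting to the nodes shows that $F$ is a $\beta$-contraction.

Let $\bar\alpha$ be the restriction of $Q_\tau$ to $X\times A$.
Then $\lse\bar\alpha=V_\tau$ on $X$, so $\|Q[\bar\alpha]-Q_\tau\|_\infty\le\gamma\delta$.
Put $\Delta:=\|Q[\alpha]-Q_\tau\|_\infty$, which is finite.
Since $\|F\alpha-\bar\alpha\|_\infty\le\Delta$,
\[
\Delta\le\beta\|\alpha-\bar\alpha\|_\infty+\gamma\delta\le\beta\|\alpha-F\alpha\|_\infty+\beta\Delta+\gamma\delta .
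\]
Solving for $\Delta$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:analytic}}\label{app:analytic}
\begin{proof}
\emph{Step 1: the complex soft maximum.}
Let $\Omega$ be the open convex set of $q\in\mathbb C^A$ with $|\im(q_a-q_{a'})|<\pi\tau$ for all $a,a'$.
For $q\in\Omega$ and any $a'\in A$, set
\[
\lse q:=q_{a'}+\tau\operatorname{Log}\sum_ae^{(q_a-q_{a'})/\tau},
\]
with the principal logarithm.
The arguments of the summands span an interval that contains zero and has length less than $\pi$.
The sum is therefore nonzero, and its argument lies in the same interval.
Thus the formula is holomorphic on $\Omega$. It agrees with \eqref{eq:lse} on $\R^A$, so it does not depend on $a'$. Moreover,
\begin{equation}\label{eq:im}
\min_a\im q_a\le\im\lse q\le\max_a\im q_a .
\end{equation}
If all $|\im(q_a-q_{a'})|\le\pi\tau/2$, the numbers $\zeta_a:=e^{q_a/\tau}$ make pairwise angles of at most $\pi/2$. Then $|\sum_a\zeta_a|^2\ge\sum_a|\zeta_a|^2$, and hence
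\begin{equation}\label{eq:re}
\max_a\re q_a\le\re\lse q\le\max_a\re q_a+\tau\ln|A| .
\end{equation}

\emph{Step 2: the sector.}
Let $\vartheta:=\arctan(\pi\tau/(4K))=\arctan(\pi\theta/2)$. Since $\theta\le1/4$, we have $\theta<\vartheta<\pi/4$. Define
\[
\Sigma:=\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|<\vartheta\},\qquad
\mathcal C:=(\Sigma\cup\{0\})^S .
\]
The set $\Sigma$ is closed under addition and positive scaling.
For nonzero $x\in\mathcal C$, it follows that $\mathbf 1^\top x\in\Sigma$ and
\[
\|x\|_1\cos\vartheta\le|\mathbf 1^\top x|\le\|x\|_1 .
\]
Each nonnegative matrix $T_{a,z}$ maps $\mathcal C$ into itself, and $\sum_z\|T_{a,z}x\|_1\le\|x\|_1$.
A sum of elements of $\Sigma$ cannot vanish, so the support of $T_{a,z}x$ depends only on the support of $x$.
Call a function on $\mathcal C$ \emph{holomorphic} if, for each nonempty $E\subset S$, its restriction to the vectors with support $E$ is holomorphic on $\Sigma^E$.
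This property is preserved by composition with $T_{a,z}$.

\emph{Step 3: value iteration in the sector.}
Set $W_0:=0$ and $W_j(0):=0$. For nonzero $x\in\mathcal C$, define recursively
\[
U_a(x):=\sum_sR(s,a)x_s+\gamma\sum_zW_j(T_{a,z}x),\qquad
q_a:=\frac{U_a(x)}{\mathbf 1^\top x},\qquad
W_{j+1}(x):=(\mathbf 1^\top x)\,\lse q .
\]
We claim that every $W_j$ is well defined and holomorphic, and that
\begin{equation}\label{eq:invariant}
W_j(x)\in\overline\Sigma,\qquad|W_j(x)|\le K\|x\|_1\qquad\text{for all }x\in\mathcal C .
\end{equation}
This is clear for $j=0$. Assume it for $j$. Since the rewards are nonnegative, $U_a(x)\in\overline\Sigma$, and
\[
|U_a(x)|\le(r_{\max}+\gamma K)\|x\|_1\le K\|x\|_1 .
\]
Let $\varphi:=\arg\mathbf 1^\top x$, so that $0<\vartheta\pm\varphi<\pi/2$.
Each $q_a$ has absolute value at most $K/\cos\vartheta$ and lies in the sector
\[
e^{-\mathrm i\varphi}\,\overline\Sigma
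=\{\zeta:-\tan(\vartheta+\varphi)\re\zeta\le\im\zeta\le\tan(\vartheta-\varphi)\re\zeta\}.
\]
Consequently,
\[
|\im(q_a-q_{a'})|\le\frac K{\cos\vartheta}\big(\sin(\vartheta+\varphi)+\sin(\vartheta-\varphi)\big)
\le2K\tan\vartheta=\frac{\pi\tau}2 .
\]
Hence $q\in\Omega$, the function $W_{j+1}$ is well defined and holomorphic, and both \eqref{eq:im} and \eqref{eq:re} apply. They give
\[
\im\lse q\le\max_a\im q_a\le\tan(\vartheta-\varphi)\max_a\re q_a\le\tan(\vartheta-\varphi)\re\lse q ,
\]
and likewise $\im\lse q\ge-\tan(\vartheta+\varphi)\re\lse q$. Thus $W_{j+1}(x)\in\overline\Sigma$.
If $a$ maximizes $\re q_a$, they also give $|\lse q-q_a|\le\tau(\ln|A|+\pi/2)$. Therefore,
\[
|W_{j+1}(x)|\le|U_a(x)|+\tau(\ln|A|+2)\|x\|_1
\le\big(r_{\max}+\gamma K+\tau(\ln|A|+2)\big)\|x\|_1=K\|x\|_1 .
\]
This proves \eqref{eq:invariant}.

\emph{Step 4: the limit.}
Each $W_j$ is positively homogeneous, so $W_j(T_{a,z}b)=\Pr(z|b,a)W_j(b^{a,z})$ for $b\in B$.
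On $B$, the recursion is therefore value iteration for \eqref{eq:bellman}, and $W_j\to V_\tau$ there.
Let $x(y)$ have the entries $1,e^{y_1},\dots,e^{y_m}$ on $E$ and zeros elsewhere.
The functions
\[
y\mapsto\frac{W_j(x(y))}{\mathbf 1^\top x(y)}
\]
are holomorphic for $\max_i|\im y_i|<\vartheta$ and bounded by $K/\cos\vartheta\le2K$.
For real $y$, they converge to $V_\tau(b_E(y))$.
By Montel's theorem, a subsequence converges locally uniformly, and its limit is the extension required in~(a).

For (b), formula \eqref{eq:lse} and induction show that $W_j(x)=\sup_{\alpha\in\Gamma_j}\alpha^\top x$ for real $x\ge0$.
Here $\Gamma_0=\{0\}$, and $\Gamma_{j+1}$ consists of the vectors
\[
\sum_a\phi(a)\Big(R(\cdot,a)+\gamma\sum_zT_{a,z}^\top\alpha_{a,z}\Big)+\tau\ent(\phi)\mathbf 1,
\]
where $\phi$ is a distribution on $A$ and $\alpha_{a,z}\in\Gamma_j$.
Since $\sum_zT_{a,z}^\top\mathbf 1=\mathbf 1$, all these vectors lie in $[0,K]^S$.
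For such a vector and $b,b'\in B$,
\[
|\alpha^\top(b-b')|=\big|(\alpha-\tfrac K2\mathbf 1)^\top(b-b')\big|\le\tfrac K2\|b-b'\|_1 .
\]
The bound passes to the supremum and then to the limit.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sinc}}\label{app:sinc}
\begin{proof}
For $0<c\le1$, the numbers $\sinc(c(t-j))$ are the Fourier coefficients of the function $u\mapsto c^{-1}e^{2\pi\mathrm itu}\mathbf 1_{\{|u|\le c/2\}}$ on $[-\frac12,\frac12]$.
Parseval's identity gives $\sum_j\sinc^2(c(t-j))=1/c$.
From now on, let $c:=1-\sigma$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:lebesgue}
\sum_j|\sinc(t-j)\sinc(c(t-j))|\le c^{-1/2}\le\sqrt2,
\end{equation}
which proves the first claim.

The second claim is trivial for integer $t$. For other $t$, put $w(u):=\sinc(cu)e^{-\ell u^2/\rho^2}$ and
\[
\Psi(\zeta):=\frac{f(\zeta)\,w(t-\zeta)\sin\pi t}{(\zeta-t)\sin\pi\zeta}.
\]
The residue of $\Psi$ is $f(t)$ at $t$, and $-f(j)w(t-j)\sinc(t-j)$ at an integer $j$.
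Integrate over rectangles with horizontal sides on $\im\zeta=\pm\rho$ and vertical sides through half-integers tending to $\pm\infty$.
On the vertical sides, $|\sin\pi\zeta|\ge1$, and the Gaussian factor makes their contribution vanish.
On the horizontal sides,
\[
|\sin\pi\zeta|\ge\sinh\pi\rho\ge\frac{e^{\pi\rho}}3,\qquad
|w(t-\zeta)|\le\frac{e^{\pi c\rho+\ell}}{\pi c|\zeta-t|}.
\]
The integral of $|\zeta-t|^{-2}$ along each horizontal line is $\pi/\rho$.
Since $\sigma\rho=\ell$ and $c\rho\ge2$, the residue theorem gives
\[
\Big|f(t)-\sum_jf(j)w(t-j)\sinc(t-j)\Big|\le\frac{3Ce^{-(\pi-1)\ell}}{\pi c\rho}\le Ce^{-\ell}.
\]
In the terms with $|t-j|>\rho$, the Gaussian factor is at most $e^{-\ell}$.
By \eqref{eq:lebesgue}, deleting them changes the sum by at most $\sqrt2Ce^{-\ell}$, and $1+\sqrt2<3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scheme}}\label{app:grid}
\begin{proof}
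Fix $E=\{s_0,\dots,s_m\}$ with $m\le d$, and a belief $b$ supported in $E$.
By Lemma~\ref{lem:sinc} and Bernoulli's inequality,
\begin{equation}\label{eq:norm}
\sum_x|\lambda_x^E(b)|\le(1-\sigma)^{-d/2}\le(1-d\sigma)^{-1/2}
=\Big(\frac2{1+\gamma}\Big)^{1/2}\le\min\{\sqrt2,\gamma^{-1/2}\}.
\end{equation}
Averaging over $z$ shows that $\sqrt\gamma$ is a modulus.

Let $f(y):=V_\tau(b_E(y))$, and let $I_i$ apply the rule of Lemma~\ref{lem:sinc}, with spacing $h$, in the $i$th coordinate.
We have $|y_i(b)|\le\ln(1+e^\ell)\le\ell+1$, and $\chi(y_i/h-j_i)\ne0$ implies $|y_i-hj_i|\le h\rho=\theta$.
Thus all lattice points with nonzero weight correspond to nodes of $X_E$, and
\[
\sum_x\lambda_x^E(b)V_\tau(x)=(I_1\cdots I_mf)(y(b)).
\]
Since $h\rho=\theta<\vartheta$, Proposition~\ref{prop:analytic}(a) and Lemma~\ref{lem:sinc} give $|f-I_if|\le6Ke^{-\ell}$ on $\R^m$.
As in \eqref{eq:norm}, each product $I_1\cdots I_{i-1}$ has norm at most $\sqrt2$ on bounded functions. Hence
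\[
|f-I_1\cdots I_mf|=\Big|\sum_{i=1}^mI_1\cdots I_{i-1}(f-I_if)\Big|\le9dKe^{-\ell}.
\]
Furthermore,
\[
b_E(y(b))=\frac{b+e^{-\ell}\mathbf 1_E}{1+(m+1)e^{-\ell}}
\]
is within $2(m+1)e^{-\ell}$ of $b$ in $\|\cdot\|_1$.
By Proposition~\ref{prop:analytic}(b), $|f(y(b))-V_\tau(b)|\le2dKe^{-\ell}$. Altogether,
\begin{equation}\label{eq:face}
\Big|V_\tau(b)-\sum_x\lambda_x^E(b)V_\tau(x)\Big|\le11dKe^{-\ell}.
\end{equation}
Applying this to each $b^{a,z}$ and averaging over $z$ bounds the defect.

Finally, the number of grid values in each coordinate is at most
\[
\frac{2(\ell+2)}h+1\le\frac{5\ell}h=\frac{20\,dK\ell^2}{(1-\gamma)\tau},
\]
and at most $2\rho+1$ of them have nonzero weight for a given belief.
There are at most $|A||Z|$ sets $E$, and each $P(b,a,\cdot)$ involves at most $|Z|$ posteriors. Both counts follow.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

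\subsection{Proof of Proposition~\ref{prop:alpha}}
\begin{proof}
Let $S=A=\{0,\dots,d\}$ and $R(s,a)=\mathbf 1_{\{s=a\}}$. The state never changes, and there is one observation.
Then \eqref{eq:bellman} gives $V_\tau(b)=\lse b/(1-\gamma)$ and $Q_\tau(b,a)=b(a)+\gamma V_\tau(b)$.

The second derivative of $\lse$ at $b$ in direction $v$ is $\tau^{-1}\min_t\sum_a\phi(a)(v_a-t)^2$, where $\phi(a)\propto e^{b(a)/\tau}$.
For $\mathbf 1^\top v=0$, this is at least $e^{-1/\tau}\|v\|_2^2/(\tau(d+1))$.
Hence the function $f$ to be approximated is strongly convex on $B$, with some parameter $c'>0$.

The set on which a given affine function attains the maximum is convex. For $b,b'$ in this set,
\[
\frac{c'}4\|b-b'\|_2^2\le f(b)+f(b')-2f\Big(\frac{b+b'}2\Big)\le4\eps .
\]
Thus $n$ sets of diameter at most $4\sqrt{\eps/c'}$ cover the $d$-dimensional simplex. Comparing volumes gives the claim.
\end{proof}

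\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
We reduce from exact cover, which is NP-complete~\cite{karp}: given nonempty sets $C_1,\dots,C_q\subset\{1,\dots,m\}$, decide whether some of them partition $\{1,\dots,m\}$.
Testing an equality through a squared difference is a standard device for probabilistic automata; see, e.g.,~\cite{blondel}.

Let $p_i$ be the $i$th prime, $n_a:=\prod_{i\in C_a}p_i$, and $N:=\prod_{i=1}^mp_i$.
Since $N$ is squarefree, an exact cover exists if and only if some product of the numbers $n_a$, with repetitions allowed, equals $N$. Such a product has at most $m$ factors.

The states are $0$, $1$, $2$, and an absorbing state $*$ with zero reward. The initial belief $b$ is uniform on $\{0,1,2\}$.
Action $a\in\{1,\dots,q\}$ pays nothing. It keeps state $s\in\{0,1,2\}$ with probability $n_a^{-s}$ and otherwise moves it to $*$.
One further action, \texttt{stop}, moves every state to $*$ and pays
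\[
\frac1{4N^4}-\frac1{N^2},\qquad\frac2N,\qquad-1
\]
in states $0$, $1$, and $2$, respectively. (A common shift makes all rewards nonnegative and changes $V^\star$ by a known constant.)

With one observation, it suffices to consider fixed action sequences. Never stopping earns zero.
Stopping after $j$ actions whose numbers $n_a$ have product $n$ earns
\[
\frac{\gamma^j}3\Big(\frac1{4N^4}-\Big(\frac1n-\frac1N\Big)^2\Big).
\]
If $n\ne N$, then $|1/n-1/N|\ge1/(N(N+1))\ge1/(2N^2)$, so this reward is not positive.
Hence $V^\star(b)=0$ if there is no exact cover, and $V^\star(b)\ge\gamma^m/(12N^4)$ if there is one.
Since $\ln N=O(m\ln m)$, the model has polynomial size, and some $J=O(m\ln m)$ separates the two cases.
\end{proof}

\end{document}
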